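# Online Pricing with Injected or Edited Offline Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feature-based online pricing with offline data polluted at average level $\varepsilon$, and ask whether the format of the pollution matters. We determine the minimax regret over $T$ periods for general demand classes of log-size $d$. With abundant offline data, its order is $\sqrt{dT}\wedge\varepsilon^2T$ if every demand is slightly shifted, $\sqrt{dT}\wedge\varepsilon T$ if some records are edited, and $\sqrt{dT}\wedge\varepsilon T\wedge d^{1/3}(\varepsilon T)^{2/3}$ if fake records are injected. Thus edited data become useless at level $(d/T)^{1/2}$, while injected data stay useful up to level $(d/T)^{1/4}$. The optimal policy uses the features of online customers to find where the fake records can do harm, and experiments only there. For shifting, editing and Huber contamination, the rates are tight up to absolute constants at every offline sample size. An injector who reads the genuine records causes one further term, which we determine up to a factor $\sqrt{\log T}$.

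## 1 INTRODUCTION

A seller who learns demand by trying prices pays for every experiment. Historical sales records can replace these experiments, provided that they describe the current market. When the records are polluted, the seller must decide how far to rely on them.

Wang, Zheng and Shen [2023] study this question for one product with a known price elasticity. They find the pollution level at which trusting the offline data is worse than discarding them, and the best common weight for the offline points. Their policies use only the average of the data, so small errors in many records act like large errors in a few. They expect this equivalence to fail in richer systems, where the seller could also drop suspicious records. They leave open both that question and the game against a malicious polluter.

We determine the order of the value of this game when demand depends on customer features and the elasticity is unknown. We compare three ways to spend the same pollution budget: shifting all demands, editing some records, and injecting fake records.

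For shifting and editing, no policy improves on the better of trusting and discarding the offline data. Injection is different. An editor can change the demands of a hidden group of customers and leave the distribution of features intact. An injector cannot remove the genuine records of that group and has to outweigh them. The group then appears too often in the offline data, and online arrivals reveal this at no cost. For example, let $d$ be of order $\log T$, take $T$ offline records, and let $\varepsilon=T^{-1/2}$. Up to logarithms, the optimal regret is $1$ for shifting, $T^{1/3}$ for injection, and $T^{1/2}$ for editing.

Section 2 gives the model and the main theorem. Section 3 treats trusting and discarding. Section 4 constructs a policy that locates injected pollution. Section 5 constructs the polluter's strategies, and Section 6 discusses scope and limitations.

### 1.1 Related Literature

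Pricing with unknown parametric demand is studied by Broder and Rusmevichientong [2012], and with sparse features by Ban and Keskin [2021]. We take explore-then-commit pricing and the use of an uninformative price from the former. Bu et al. [2020] add clean offline data.

Cheung and Lyu [2024], Zhang et al. [2025] and Han et al. [2026] allow a bounded bias in the offline parameters. The closest result is that of Zhang et al. [2025] for linear contextual pricing. Their worst-case rate has the same form as our rate for shifting, which we include for comparison. These models do not allow arbitrary changes to individual records. Kalupahana et al. [2026] study corruption of the online feedback instead.

Our other formats are the classical ones of Huber [1964], Kearns and Li [1993] and Bshouty et al. [2002]. In offline classification they all force an error of order $\varepsilon$. Charikar et al. [2017] and Chen et al. [2025] combine contaminated data with a few trusted samples through list decoding. Canonne et al. [2023] separate oblivious and adaptive contamination in mean testing.

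Section 4 builds on several existing ideas. Goldwasser et al. [2020] and Kalai and Kanade [2021] compare training and test features on regions where hypotheses disagree, and abstain there. Their training data are clean. Klivans et al. [2025] filter contaminated data using features alone. Balcan et al. [2022] study abstention under poisoning, with guarantees governed by the disagreement coefficient of the class. Our bounds have no such dependence. The multiplicative update we use is that of Cesa-Bianchi et al. [2007]. To our knowledge, the regret rates for editing and injection, and their polynomial separation, are new.

## 2 SETUP

Throughout, $c,C>0$ are absolute constants, and $Q[\xi]$ is the integral of $\xi$ against a measure $Q$. We use two standard tools.

1. If $\mathbb E e^{Z_j}\le1$ for $j=1,\dots,k$, then Jensen's inequality gives
$$\mathbb E\max_j Z_j\le\log k.\tag{1}$$
2. Let $Q_N$ be the empirical measure of $N$ independent draws from $Q$. Let $\Xi$ be a finite family of functions into $[-1,1]$, and let $0<\lambda\le1/2$. Then
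$$\mathbb E\max_{\xi\in\Xi}\Big\{\big|Q_N[\xi]-Q[\xi]\big|-\lambda Q[\xi^2]\Big\}\le\frac{\log(2|\Xi|)}{\lambda N}.\tag{2}$$
This follows from (1) and $e^z\le1+z+z^2$ for $|z|\le1$. In our applications $0\in\Xi$, so the maximum is nonnegative.

### 2.1 Basic Setting

In period $t=1,\dots,T$, a customer arrives with features $x_t$, drawn independently from an unknown distribution. The decision maker sets $p_t\in[1,2]$ and observes a demand $D_t\in[0,1]$ with conditional mean $f^*(x_t,p_t)$.

The function $f^*$ belongs to a known class $\mathcal F$ with $\log|\mathcal F|\le d$, where $d\ge1$. Every $f\in\mathcal F$ has the form
$$f(x,p)=a_f(x)-b_f(x)p\in[0,1],\qquad b_f(x)\ge1/5.$$
The dependence on $x$ is arbitrary. Let $p_f(x)$ maximize $pf(x,p)$ over $[1,2]$. The regret of a policy is its expected revenue loss relative to $p_{f^*}$. The loss in one period is at most $2$.

The genuine offline data are $g$ independent records $(x,p,D)$ from a distribution $P$. Under $P$, features and demands follow the online model, and $\operatorname{Var}(p\mid x)\ge1/20$. The numerical constants in this setting are only a normalization.

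Define
$$\delta_{f,f'}(x)=\max_{p\in[1,2]}|f(x,p)-f'(x,p)|,\qquad \delta_f=\delta_{f,f^*},$$
$$\ell_f=(D-f(x,p))^2-(D-f^*(x,p))^2 .$$
Note that $|\ell_f|\le1\wedge2|f-f^*|$. A *weight* is a function of $x$ with values in $[0,1]$.

**Lemma 1.** *Charging $p_f(x)$ loses at most $32\delta_f(x)^2$. Moreover, for any weight $w$ and $U=P[w(f-f^*)^2]$,*
$$P[w\ell_f]=U,\qquad P[w\ell_f^2]\le4U,\qquad P[w\delta_f^2]\le21U.\tag{3}$$

*Proof.* Fix $x$, and let $z=|p_f-p_{f^*}|$. The derivative of $p(f^*-f)$ is at most $5\delta_f$ in absolute value. Under $f$, the revenue at $p_f$ exceeds that at $p_{f^*}$ by at least $z^2/5$. So the loss is at most $5\delta_fz-z^2/5\le32\delta_f^2$.

The first two relations in (3) follow from $\ell_f=(f^*-f)(2D-f-f^*)$. For the third, let $\alpha$ be the value of $f-f^*$ at the conditional mean price, and let $\beta$ be its slope. Then
$$\delta_f^2\le(|\alpha|+|\beta|)^2\le21(\alpha^2+\beta^2/20)\le21\,\mathbb E[(f-f^*)^2\mid x].\qquad\square$$

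### 2.2 Offline Data Pollution

Let the integer $h\le g$ be the total pollution level, and let $\varepsilon=h/g$ be the average level. The polluter knows $P$ and $f^*$, and acts before the online stage in one of four formats.

- **Shifting.** The records remain i.i.d., with the same law of $(x,p)$. Their conditional mean demand is within $\varepsilon$ of $f^*$ everywhere.
- **Editing.** The polluter reads the genuine records and rewrites at most $h$ of them.
- **Blind injection.** The $g$ records are i.i.d. from $(1-\varepsilon)P+\varepsilon P'$, with $P'$ arbitrary. This is Huber contamination.
- **Informed injection.** The polluter reads the genuine records and adds at most $h$ arbitrary records.

All records have $p\in[1,2]$ and $D\in[0,1]$, and are presented in random order. The decision maker knows $g$, $h$, $T$ and the format.

### 2.3 Optimal Regret

For a given class, consider the smallest regret that a policy can guarantee against all admissible models and polluters. Let $R^*$ be the supremum of this quantity over feature spaces and classes with $\log|\mathcal F|\le d$. Define
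$$\Psi=\sqrt{dT}\wedge\Big(1+\frac{dT}{g}+E\Big),$$
where $E$ depends on the format:

| Format | $E$ |
|---|---|
| Shifting | $\varepsilon^2T$ |
| Editing | $\varepsilon T$ |
| Blind injection | $\varepsilon T\wedge d^{1/3}(\varepsilon T)^{2/3}$ |
| Informed injection | $\big[\varepsilon T\wedge d^{1/3}(\varepsilon T)^{2/3}\big]+T\sqrt{\varepsilon d/g}$ |

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for all $T,g\ge2$, $0\le h\le g$ and $C_0\log T\le d\le T$.*

*(a) In every format, $1+R^*\le C\Psi$.*

*(b) For shifting, editing and blind injection, $1+R^*\ge c\Psi$. The same holds for informed injection when $g\ge T$.*

*(c) For informed injection with $g<T$ and $d\ge C_0\log^2T$, we have $1+R^*\ge c\Psi/\sqrt{\log T}$.*

The lower bounds use linear demand with a single relevant feature. They hold even if the laws of the features and offline prices are known.

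Suppose $g\ge T$, and call a pollution level *critical* if the optimal regret first reaches the order $\sqrt{dT}$ there. By Theorem 1, the critical level is $(d/T)^{1/2}$ for editing and $(d/T)^{1/4}$ for the other three formats.

## 3 CASES WHEN DECISION MAKER TRUSTS OR DISCARDS THE OFFLINE DATA

**Lemma 2.** *Fix a weight $w$. Let $\hat f\in\mathcal F$ minimize the $w$-weighted squared error on $N$ independent genuine records. Then $\mathbb E P[w\delta_{\hat f}^2]\le Cd/N$.*

*Proof.* Let $Z$ be the maximum in (2) for the family $\{w\ell_f\}$ with $\lambda=1/8$. With $U=P[w(\hat f-f^*)^2]$, (3) gives
$$U/2\le P_N[w\ell_{\hat f}]+Z.\tag{4}$$
The first term on the right is nonpositive, and $\mathbb EZ\le Cd/N$. Apply (3) again. □

The *discarding policy* draws prices uniformly from $\{1,2\}$ for $\lceil\sqrt{dT}\rceil$ periods, and then follows the least squares fit to those periods. The *trusting policy* always follows the least squares fit to the offline data.

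**Proposition 1.** *Discarding has regret at most $C\sqrt{dT}$. Trusting has regret per period at most $C(d/g+\varepsilon^2)$ under shifting, and at most $C(d/g+\varepsilon)$ under the other formats.*

*Proof.* The first claim follows from Lemmas 1 and 2.

Under shifting, put $U=P[(f-f^*)^2]$. The mean of $\ell_f$ on an offline record is at least $U-2\varepsilon\sqrt U\ge3U/4-4\varepsilon^2$, and its second moment is at most $4U$. The argument for (4) then gives $U\le16\varepsilon^2+4Z$ at $f=\hat f$.

In the other formats, the data differ from a genuine sample of size $g$ by at most $2h$ additions and removals in expectation. Since $|\ell_f|\le1$, the genuine sample satisfies $\mathbb EP_g[\ell_{\hat f}]\le2\varepsilon$. Now use (4) and Lemma 1. □

This proves Theorem 1(a) for shifting and editing.

## 4 CASES WHEN DECISION MAKER LOCATES THE POLLUTION

Under injection, we learn a weight $w(x)$ that says how far to trust the offline data for a customer with features $x$. We need a small estimation error under $w$ and a small distrusted mass $P[1-w]$.

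We draw $2N$ offline records, where $N\le g/2$. Under blind injection, these are the first $2N$ records. Under informed injection, they are sampled with replacement from the polluted data. Let $\hat x_1,\dots,\hat x_N$ be the features of the first $N$ draws, and let $x_1,\dots,x_N$ be the features of the first $N$ online customers.

Fix an integer $M\ge1$, and set $\lambda=10^{-4}$. Define
$$\Phi=\big\{\delta_{f,f'}\mathbf 1\{\delta_{f,f'}>1/M\}:f,f'\in\mathcal F\big\}.$$
This family contains $0$, and $\log|\Phi|\le2d$. Start from $W_1(\phi)=1$ for all $\phi\in\Phi$. For $i=1,\dots,N$, let $\mu_i$ be the distribution on $\Phi$ proportional to $W_i$, and compute
$$\psi_i=\sum_\phi\mu_i(\phi)\phi,\qquad w_i=\frac1M\sum_{j=0}^{M-1}(1-\psi_i)^j,$$
$$G_i(\phi)=w_i(\hat x_i)\phi(\hat x_i)-w_i(x_i)\big[\phi(x_i)+2\lambda\phi(x_i)^2\big],$$
$$W_{i+1}(\phi)=W_i(\phi)\,[1+\lambda G_i(\phi)].$$
Set $w=N^{-1}\sum_iw_i$. Let $\hat f$ minimize the $w$-weighted squared error on the other $N$ offline draws.

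In words, $\phi$ gains influence when the region where its two models disagree is overrepresented offline, and the weight on that region then falls.

**Proposition 2.** *Let*
$$\rho=\frac\varepsilon M+\varepsilon^2+\frac dN$$
*under blind injection, and add $Md/g$ to $\rho$ under informed injection. Then*
$$\mathbb EP[w\delta_{\hat f}^2]\le C\rho,\qquad \mathbb EP[1-w]\le CM^2\rho .$$

*Proof.* **Step 1: two properties of the weights.** Summing the geometric series gives $Mw_i\psi_i=1-(1-\psi_i)^M$. Since $w_i\ge(1-\psi_i)^M$,
$$1-w_i\le Mw_i\psi_i\le1.\tag{5}$$

Let $\mathcal W$ be the set of products of $M-1$ factors of the form $1-\phi$, with $\phi\in\Phi$. We have $(1-\psi_i)^j=\mathbb E\prod_{l\le j}(1-\phi_l)$ for independent $\phi_l\sim\mu_i$, and $0\in\Phi$. Hence all $w_i$, and $w$, lie in the convex hull of $\mathcal W$.

**Step 2: the law of the offline draws.** Under informed injection, condition on the genuine and fake records. In both formats the draws are then i.i.d. from
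$$Q=\tilde P+B,$$
where $B$ is a **nonnegative** measure of mass at most $\varepsilon$. Under blind injection, $\tilde P=(1-\varepsilon)P$. Under informed injection, $\tilde P=\alpha P_g$, where $P_g$ is the genuine empirical measure and $1-\varepsilon\le\alpha\le1$.

Let $\zeta\ge0$ be the smallest number such that
$$\big|\tilde P[u\xi]-P[u\xi]\big|\le\lambda P[u\xi^2]+\zeta\tag{6}$$
for all $u\in\mathcal W$ and all $\xi$ of the form $\phi$, $\phi^2$, $\ell_f$ or $\ell_f^2$. The left side is convex in $u$ and the right side is affine, so (6) extends to the convex hull of $\mathcal W$.

Since $\varepsilon|\xi|\le\lambda\xi^2/2+\varepsilon^2/(2\lambda)$, blind injection gives $\zeta\le C\varepsilon^2$. Under informed injection, we also apply (2), with parameter $\lambda/2$, to the functions $u\xi$. This gives $\mathbb E\zeta\le C(\varepsilon^2+Md/g)$. In both cases $\mathbb E\zeta\le C\rho$.

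**Step 3: a potential argument.** Let $\mathbb E_i$ denote expectation given the earlier rounds. Write
$$\beta_i(\phi)=B[w_i\phi],\qquad v_i(\phi)=P[w_i\phi^2],\qquad \bar v_i=\sum_\phi\mu_i(\phi)v_i(\phi).$$
We have $G_i^2\le(w_i\phi^2)(\hat x_i)+4(w_i\phi^2)(x_i)$. Together with (6), this gives
$$\beta_i-3\lambda v_i-\zeta\le\mathbb E_iG_i\le\beta_i-\lambda v_i+\zeta,\qquad \mathbb E_iG_i^2\le\beta_i+6v_i+\zeta.\tag{7}$$

Let $\bar W_i$ be the average of $W_i$ over $\Phi$. Then $\bar W_{i+1}/\bar W_i=1+\lambda\sum_\phi\mu_i(\phi)G_i(\phi)$. By (5),
$$\sum_\phi\mu_i(\phi)\beta_i(\phi)=B[w_i\psi_i]\le\varepsilon/M.$$
Therefore (7) and $\log(1+z)\le z$ give
$$\mathbb E\log\bar W_{N+1}\le\lambda N\Big(\frac\varepsilon M+\mathbb E\zeta\Big)-\lambda^2\,\mathbb E\sum_i\bar v_i.\tag{8}$$

For a bound in the other direction, define
$$Z(\phi)=\sum_i\big(\lambda\mathbb E_iG_i-2\lambda^2\mathbb E_iG_i^2\big)-\log W_{N+1}(\phi).$$
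Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, successive conditioning gives $\mathbb Ee^{Z(\phi)}\le1$. By (1), $\mathbb E\max_\phi Z(\phi)\le2d$. Also, (7) gives
$$\mathbb E_iG_i-2\lambda\mathbb E_iG_i^2\ge\beta_i/2-15\lambda v_i-2\zeta.$$
Put
$$\Gamma=\max_{\phi\in\Phi}\Big\{\tfrac12B[w\phi]-15\lambda P[w\phi^2]\Big\}\ge0.$$
Since $\log\bar W_{N+1}\ge\max_\phi\log W_{N+1}(\phi)-2d$, we obtain
$$\mathbb E\log\bar W_{N+1}\ge\lambda N\,\mathbb E(\Gamma-2\zeta)-4d.$$
Comparing this with (8),
$$\mathbb E\Gamma+\frac\lambda N\,\mathbb E\sum_i\bar v_i\le\frac\varepsilon M+3\mathbb E\zeta+\frac{4d}{\lambda N}\le C\rho.\tag{9}$$
Both terms on the left are nonnegative.

**Step 4: the distrusted mass.** Every $\phi\in\Phi$ satisfies $\phi\le M\phi^2$. By (5),
$$P[1-w_i]\le MP[w_i\psi_i]\le M^2\bar v_i.$$
Averaging over $i$ and using (9) proves the second claim.

**Step 5: the estimation error.** The remaining $N$ draws are independent of $w$, given $Q$. Let $Z$ be the maximum in (2) for these draws and the family $\{w\ell_f\}$, so that $\mathbb EZ\le Cd/N$. Write $\ell=\ell_{\hat f}$, $\delta=\delta_{\hat f}$ and $U=P[w(\hat f-f^*)^2]$.

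The empirical mean of $w\ell$ is nonpositive, so $Q[w\ell]\le\lambda Q[w\ell^2]+Z$. By (3), (6) and $|\ell|\le1\wedge2\delta$,
$$Q[w\ell]\ge(1-4\lambda)U-\zeta-2B[w\delta],\qquad Q[w\ell^2]\le8U+\zeta+2B[w\delta].$$
Hence $U\le3B[w\delta]+3\zeta+2Z$.

Some $\phi\in\Phi$ satisfies $\phi\le\delta\le\phi+1/M$. By the definition of $\Gamma$,
$$B[w\delta]\le\varepsilon/M+2\Gamma+30\lambda P[w\delta^2].$$
Finally, $P[w\delta^2]\le21U$ and $21\cdot3\cdot30\lambda<1/2$. Thus
$$P[w\delta^2]\le C(\varepsilon/M+\Gamma+\zeta+Z),$$
and (9) proves the first claim. □

We now turn the weight into a pricing policy. Assume $0<\varepsilon\le(d/T)^{1/4}$. For other values of $\varepsilon$, Theorem 1(a) follows from Proposition 1.

The policy trusts the offline data for the first $n_0=\lceil d/\varepsilon\rceil$ periods. It then runs epochs $(n,2n]$ for $n=n_0,2n_0,4n_0,\dots$, stopping at $T$. In each epoch it does the following.

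1. Compute $w$ and $\hat f$ with $N=n\wedge\lfloor g/2\rfloor$. Use $M=\lceil(\varepsilon n/d)^{1/3}\rceil$ under blind injection, and $M=\lceil(\varepsilon n/d)^{1/3}\wedge(\varepsilon g/d)^{1/2}\rceil$ under informed injection.
2. Flag each customer independently with probability $1-w(x_t)$. Charge unflagged customers $p_{\hat f}(x_t)$.
3. During the first $\lceil d/\rho\rceil$ periods, charge flagged customers a uniform price from $\{1,2\}$. Fit $\check f$ to these experiments by least squares, and charge later flagged customers $p_{\check f}(x_t)$.

**Proposition 3.** *Under either form of injection, this policy has regret at most $C(dT/g+E)$.*

*Proof.* If $T\le n_0$, then $\varepsilon T\le2d$, and Proposition 1 gives the claim. Otherwise $\varepsilon T>d$, and the first $n_0$ periods cost at most $C(d+dT/g)$.

We claim that one epoch costs at most
$$C(n\rho+dM^2).\tag{10}$$
This is trivial if $\rho>1$, so assume $\rho\le1$. By Lemma 1 and Proposition 2, unflagged customers cost at most $Cn\rho$. The experiments cost at most
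$$2\lceil d/\rho\rceil\,\mathbb EP[1-w]\le CdM^2.$$
For the remaining flagged customers, condition on $w$ and apply Lemma 2, treating the flag as an extra feature and as the weight. This gives $\mathbb EP[(1-w)\delta_{\check f}^2]\le C\rho$, so they cost at most $Cn\rho$. This proves (10).

We have $\varepsilon n\ge d$ and $\varepsilon^4n\le d$. Hence $d$, $dM^2$ and $n\varepsilon^2$ are all at most $Cd^{1/3}(\varepsilon n)^{2/3}$. Substituting $M$ into (10) bounds the cost of the epoch by
$$C\big[d^{1/3}(\varepsilon n)^{2/3}+nd/g\big],$$
with an additional $Cn\sqrt{\varepsilon d/g}$ under informed injection. Summing over the geometrically growing epochs completes the proof. □

This completes the proof of Theorem 1(a).

## 5 CASES WHEN POLLUTER HIDES THE RELEVANT FEATURE

All lower bounds use one family, with parameters $q\in(0,1]$, $\theta\in(0,1/4]$ and $\Delta\in(0,1/10]$.

The features are $x=(x^0,x^1,\dots,x^m)$, where $x^0$ is Bernoulli$(q)$. If $x^0=1$, the other coordinates are independent Bernoulli$(\theta)$. Otherwise they are zero. Demands are Bernoulli, offline prices are uniform on $\{1,2\}$, and
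$$f_v(x,p)=f_0(p)+\Delta x^v(p-3/2),\qquad f_0(p)=1-p/3,\qquad v=1,\dots,m.$$
Write $P_v$ for the law of a genuine record under $f_v$, and $P_0$ for its law under $f_0$.

Put $y=p-3/2$ and $s=\theta\Delta^2$. Under $f_v$, the optimal $y$ is $\Delta'x^v$, where $\Delta'=3\Delta/(4/3-4\Delta)\in[2\Delta,1/3]$. In one period,
$$\text{loss}\ge\tfrac15(y-\Delta'x^v)^2,\qquad \mathrm{KL}\big(\mathrm{Ber}(f_v)\,\|\,\mathrm{Ber}(f_0)\big)\le5\Delta^2x^vy^2.\tag{11}$$

Call a record *positive* if $(p,D)$ is $(2,1)$ or $(1,0)$. Under $P_v$, given $(x,p)$, a record is positive with probability $1/3+\Delta x^v/2$.

**Lemma 3.** *Let $V$ be uniform on a set of $k\ge T^4\vee e^{64}$ indices, and let $f^*=f_V$. Let $\mathbb Q_v$ be the law of the polluted data given $V=v$. Suppose that one law $\mathbb Q$ satisfies*
$$\mathbb Q_v\big(\mathrm d\mathbb Q_v/\mathrm d\mathbb Q>k^{1/4}\big)\le1/4\quad\text{for all }v,\tag{12}$$
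*where the ratio is infinite on data that are impossible under $\mathbb Q$. Then the average regret $R$ of any policy satisfies*
$$1+R\ge c\Big(Tqs\wedge\frac{\log k}{s}\Big).$$

*Proof.* Let $\bar{\mathbb E}$ refer to offline data from $\mathbb Q$ and online demands from $f_0$. Let $\Lambda_t(v)$ be the likelihood ratio of model $v$ to this reference, for all data before period $t$. Let $\tau_v$ be the first $t\le T$ with $\Lambda_t(v)>\sqrt k$, or $T+1$ if there is none. Put $I_t=\mathbf 1\{t<\tau_V\}$.

We first show that, before $\tau_V$, the policy cannot target the customers with $x^V=1$. Let $G\in[-1,1]$ be a function of the observed past, $x_t$ and $p_t$. Set $u_v=k^{-1}\Lambda_t(v)$ if $t<\tau_v$, and $u_v=0$ otherwise. Then $u_v\le k^{-1/2}$ and $\bar{\mathbb E}\sum_vu_v\le1$. The variables $x_t^v-\theta x_t^0$ are centered, uncorrelated and independent of the past. A change of measure and the Cauchy–Schwarz inequality give
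$$\big|\mathbb E[I_tG(x_t^V-\theta x_t^0)]\big|\le\bar{\mathbb E}\Big|\sum_vu_v(x_t^v-\theta x_t^0)\Big|\le k^{-1/4}\le\frac1T.\tag{13}$$

Combining (11) with (13) for $G=(y_t-\Delta')^2-y_t^2$,
$$5R+1\ge\sum_t\mathbb E\Big[I_tx_t^0\big\{(1-\theta)y_t^2+\theta(y_t-\Delta')^2\big\}\Big].$$
The expression in braces is at least $3y_t^2/4$, and also at least $\theta(1-\theta)\Delta'^2\ge3s$. With $Y=\sum_t\mathbb E[I_tx_t^0y_t^2]$, we get
$$5R+1\ge\tfrac34Y,\qquad 5R+1\ge3sqT\,\mathbb P(\tau_V>T).\tag{14}$$

Let $L$ be the log likelihood ratio of $f_V$ to $f_0$ for the online demands before $\tau_V$. By (11) and (13), $\mathbb EL\le5sY+1$. Since $\mathbb Ee^{-L}=1$, we have $\mathbb EL^+\le5sY+2$.

If $\tau_V\le T$, then $\Lambda_1(V)>k^{1/4}$ or $L>\frac14\log k$. By (12) and Markov's inequality,
$$\mathbb P(\tau_V\le T)\le\frac14+\frac{4(5sY+2)}{\log k}.$$
So either $\mathbb P(\tau_V>T)\ge1/2$ or $Y\ge(\log k)/(160s)$. In both cases (14) gives the claim. □

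**Proposition 4.** *Theorem 1(b) holds. For informed injection, the lower bound stated for blind injection holds for every $g$.*

*Proof.* Take $k=m=\lfloor e^d\rfloor$. It suffices to prove a separate lower bound for each term in $\Psi$, capped at $\sqrt{dT}$. Apart from the first case, we may assume $h\ge1$.

*No pollution.* Take $q=1$, $\theta=1/4$ and $s=(d/g\wedge\sqrt{d/T})/400$. Let $\mathbb Q=P_0^g$. By (11), $\mathrm{KL}(P_v^g\|\mathbb Q)\le2gs$. As in Lemma 3, the positive part of the log likelihood ratio has mean at most $2gs+1$. Markov's inequality gives (12). Thus $1+R^*\ge c(\sqrt{dT}\wedge dT/g)$ in every format.

*Shifting.* Put $\varepsilon'=\varepsilon\wedge(d/T)^{1/4}$. Take $q=1$, $\theta=1/4$ and $\Delta=\varepsilon'/10$. The polluter can make the offline law equal to $P_0^g$ for every $v$. Lemma 3 gives $c(\sqrt{dT}\wedge\varepsilon^2T)$.

*Editing.* Take $q=1$, $\Delta=1/10$ and $\theta=(\varepsilon\wedge\sqrt{d/T})/8$. If at most $h$ records have $x^v=1$, the polluter redraws their demands from $f_0$. By Markov's inequality, this is possible with probability at least $7/8$. Hence $\mathbb Q_v$ is within $1/8$ of $\mathbb Q=P_0^g$ in total variation, which implies $\mathbb Q_v(\mathrm d\mathbb Q_v/\mathrm d\mathbb Q>2)\le1/4$. Lemma 3 gives $c(\sqrt{dT}\wedge\varepsilon T)$.

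*Blind injection.* Take
$$\Delta_0=1\wedge\Big(\frac{d}{\varepsilon'T}\Big)^{1/3},\qquad \Delta=\frac{\Delta_0}{10},\qquad q=\frac{\varepsilon'}{\Delta_0}\le1,\qquad\theta=\frac14.$$
Form a measure $\bar Q$ from $P_0$ by adding conditional mass $\Delta/2$ to the positive outcome whenever $x^0=1$. Then $\bar Q\ge P_v$ for all $v$, and $\bar Q$ has mass $1+\varepsilon'/20$. Its normalization $Q$ satisfies $Q\ge(1-\varepsilon)P_v$. So the polluter can produce $Q^g$ for every $v$.

Since $T\varepsilon'\Delta_0\le d/\Delta_0^2$, Lemma 3 gives
$$1+R^*\ge cT\varepsilon'\Delta_0=c\big[\sqrt{dT}\wedge\varepsilon T\wedge d^{1/3}(\varepsilon T)^{2/3}\big].\tag{15}$$

*Informed injection.* Keep these parameters. Draw $g+h$ records from $Q$, and mark each with probability $\mathrm dP_v/\mathrm d\bar Q$. The expected number of unmarked records is at most $h/10$. Condition on there being at least $g$ marks, an event of probability at least $9/10$.

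The first $g$ marked records have law $P_v^g$. The polluter can therefore treat the genuine records as these, and sample the other $h$ from their conditional law. The resulting data have density at most $10/9$ with respect to $Q^{g+h}$, so (15) holds again.

Finally, suppose $g\ge T$. If $\varepsilon T\le d$, then $T\sqrt{\varepsilon d/g}\le dT/g+\varepsilon T$. If $\varepsilon T>d$, then $T\sqrt{\varepsilon d/g}\le\sqrt{\varepsilon dT}\le d^{1/3}(\varepsilon T)^{2/3}$. The extra term for informed injection is thus covered by the bounds already proved. □

The remaining term equals $T\sqrt{dh}/g$, which is the cost of $\sqrt{dh}$ edits. To force it, the polluter adds fake records that make the revealing genuine records support many explanations equally well.

**Proposition 5.** *Under informed injection with $g<T$ and $d\ge C_0\log^2T$,*
$$1+R^*\ge\frac{c}{\sqrt{\log T}}\Big(\sqrt{dT}\wedge\frac{T\sqrt{dh}}{g}\Big).$$

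*Proof.* If $h<d$, this follows from Proposition 4. Assume $h\ge d$, and set $q=1$, $\Delta=1/10$,
$$r=\Big\lfloor\frac{d}{2\log T}\Big\rfloor,\quad k=\lceil e^r\rceil,\quad n=\Big\lfloor\frac{\sqrt{rh}}5\Big\rfloor,\quad\theta=\frac14\Big(\frac ng\wedge\sqrt{\frac rT}\Big).$$
Use $k$ groups of $m'=\lceil kT^2(4eT)^r\rceil$ features each. For large $C_0$, we have $k\ge T^4\vee e^{64}$, $n\ge\log T$, and $\log(km')\le2r\log T\le d$.

Two independent uniform $n$-subsets of $\{1,\dots,h\}$ share at least $r$ elements with probability at most
$$\binom nr(n/h)^r\le(e/25)^r<e^{-2r}.$$
By a union bound, we can fix $n$-subsets $S_1,\dots,S_k$ whose pairwise intersections have fewer than $r$ elements.

**An ideal experiment.** Draw an $h\times km'$ matrix of independent Bernoulli$(\theta)$ entries. In each group $i$, choose a uniform column $J_i$ and overwrite it with the indicator of $S_i$. Turn the rows into $h$ positive records with independent uniform prices. The data consist of these records and an independent sample $H_0\sim P_0^g$. Draw $I$ uniformly and independently from $\{1,\dots,k\}$, and set $V=J_I$.

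Given $J_1,\dots,J_k$, the data are independent of $V$. Since $T\theta\le r/\theta$, Lemma 3 shows that every policy has average regret at least $cT\theta-1$ in this experiment.

**The rows in $S_I$ look genuine.** Condition on $V$ and restrict the matrix to the rows in $S_I$. Column $V$ consists of ones, and the rest of its group is i.i.d. Bernoulli$(\theta)$. Every other group contains one fixed pattern with fewer than $r$ ones, planted in a uniform column.

We have $\theta\ge1/(4T)$ and $2n\theta\le r$. So an i.i.d. column equals this pattern with probability
$$\kappa\ge\theta^r(1-\theta)^n\ge(4eT)^{-r}.$$
The likelihood ratio of the planted group to an i.i.d. group is the number of matching columns divided by $m'\kappa$. Its variance is at most $1/(m'\kappa)\le1/(kT^2)$, and this also bounds the relative entropy.

Sum over the independent groups and apply Pinsker's inequality. The records in $S_I$ are then within $1/T$, in total variation, of i.i.d. positive records whose features are conditioned on $x^V=1$.

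**A legal polluter.** Construct a subsample $H$ of the data as follows. Start from $H_0$. Independently with probability $3\Delta/4$, replace each nonpositive record with $x^V=1$ by the next unused record in $S_I$. If these records run out, put $H=H_0$.

With an unlimited supply of exactly i.i.d. replacements, this procedure moves conditional mass $\frac23\cdot\frac{3\Delta}4=\frac\Delta2$ to the positive outcome on $\{x^V=1\}$. It therefore produces $P_V^g$. The number of replacements is binomial with mean $g\theta/20\le n/80$, so it exceeds $n$ with probability at most $(e/80)^n\le1/T$. Hence, given $V$, the law of $H$ is within $2/T$ of $P_V^g$.

The actual polluter sees $V$ and the genuine sample. It draws the data from their ideal conditional law given that $(V,H)$ takes this value, and adds nothing if that value has probability zero. This only adds records, and it adds at most $h$.

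The actual and ideal laws of $V$ and the data differ by at most $2/T$ in total variation, so the regrets differ by at most $4$. Thus $1+R^*\ge cT\theta$. Substituting $\theta$ proves the claim. □

Propositions 4 and 5 give Theorem 1(c), which completes the proof of the theorem.

## 6 Discussion

The total pollution level does not determine the value of offline data. Injection can be much less harmful than editing, but this advantage requires online learning. In the blind injection example, take $q=\varepsilon$ and $\Delta=1/10$. A policy that ignores online demands has $\Lambda_t\equiv1$ in the proof of Lemma 3, and so has regret at least $c\varepsilon T-1$. The policy of Section 4 does better because the offline data tell it where experiments are needed.

The upper bounds extend to infinite classes that have a $1/T$-net of size $e^d$ in the supremum norm. One runs the policies on the net and lets the nearest element play the role of $f^*$. This changes each $P[w\ell_f]$ and each one-period loss by $O(1/T)$. For example, bounded linear models with $j$ relevant features among $m$ have $d=O(j\log(mT))$.

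There are several limitations. The lower bounds concern the hardest class of a given size, and a particular class may be easier. The policy uses a known bound on the pollution level, and needs genuine offline features to follow the online distribution. It also enumerates pairs of models, so we make no claim of computational efficiency. Finally, for informed injection with $g<T$, our bounds differ by up to $\sqrt{\log T}$, and the lower bound for the extra term requires $d\ge C_0\log^2T$.
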